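\documentclass[12pt]{article}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbf E}
\renewcommand{\P}{\mathbf P}

\begin{document}

\title{\large EXACT DISTRIBUTION OF THE INTEGRATED SMIRNOV STATISTIC AND SECOND-ORDER EFFICIENCY UNDER SKEW ALTERNATIVES}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Durio and Nikitin (2016) observed that the integrated Kolmogorov test and the Chapman--Moses test have the same local Bahadur efficiency under skew alternatives. We find the joint null distribution of their one-sided statistics in closed form for every sample size. This gives an integrated analog of the Smirnov--Birnbaum--Tingey formula. Its moments count multigraphs, and its limit is a beta--gamma law. We then break the tie: at small levels the integrated test is the better one for U-shaped densities and the worse one for unimodal densities.

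\medskip
\noindent{\it Keywords:} integrated empirical process, exact distribution, Wiener--Hopf factorization, Pitman efficiency, skew alternative.

\noindent{\it MSC:} 62G30, 62G10, 62G20, 05C30.
\end{abstract}

\section{Introduction}

Few supremum-type goodness-of-fit statistics have a null distribution known in closed form for all sample sizes. The classical example is the one-sided Kolmogorov--Smirnov statistic, whose law was found by Smirnov \cite{Smi} and by Birnbaum and Tingey \cite{BT}.

Henze and Nikitin \cite{HN} replaced the empirical process by its integral and obtained, among other statistics, the {\it integrated} Kolmogorov statistic $\bar D_n$. A one-sided statistic of this kind was used by Schmid and Trede \cite{ST} to test second-order stochastic dominance. Durio and Nikitin \cite{DN} examined the integrated tests under the generalized skew alternative
\begin{equation}\label{skew}
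h(x,\theta)=2f(x)G(\theta x),\qquad \theta\ge0,
\end{equation}
where $f$ is a symmetric density and $G$ is a symmetric distribution function.

Two rows of their table of local Bahadur efficiencies are identical. One belongs to $\bar D_n$. The other belongs to the Chapman--Moses statistic $\omega_n^1$, which is just a centered sum of uniform variables. This suggests a question: {\it how exactly are the two statistics related, and which test is better?}

We show that the elementary law of $\omega_n^1$ has an explicit Wiener--Hopf factorization, and that the factor gives the exact law of the one-sided integrated statistic for every $n$. For the two-sided $\bar D_n$ we do not obtain a finite-sample formula. We do determine its limiting tail accurately enough to compare the two tests, and we give a two-sided variant which has the same Bahadur slopes under (\ref{skew}) and an explicit law.

The closest earlier exact result known to us is due to Vysotsky \cite{Vys}. He found the probability that the partial sums of Poisson arrival times stay above a parabola, and studied the same problem for uniform order statistics. His formula corresponds to the atom at zero of the distribution found here. The use of fluctuation theory for integrated walks goes back to Sinai \cite{Sin}; see \cite{DK} for recent work, again on positivity. In the Gaussian limit, Burkhardt \cite{Bur} obtained the law of the maximum of integrated Brownian motion with parabolic drift, and Majumdar, Rosso and Zoia \cite{MRZ} found the law of the location of the maximum of the integrated bridge. Burkhardt's result determines our marginal limit law implicitly, through (\ref{xi}) below. Another link between areas and graph enumeration, for the Brownian excursion, is due to Spencer \cite{Spe}.

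Section 2 introduces the statistics and shows that Bahadur slopes cannot separate them at any $\theta$. The exact distribution is derived in Section 3. Examples, moments and the limit law follow in Section 4. Section 5 gives the expansion of the Pitman efficiency, and Section 6 applies it to the five densities of \cite{DN}.

\section{One-sided integrated statistics}

Let $X_1,\dots,X_n$ be a sample from (\ref{skew}), let $F$ be the distribution function of $f$, and put $U_i=F(X_i)$. Under $H_0:\theta=0$ the $U_i$ are uniform on $[0,1]$. The integrated empirical process is
$$
A_n(u)=n^{-1/2}\sum_{i=1}^n\big[(u-U_i)_+-u^2/2\big],\qquad 0\le u\le1 .
$$
The two statistics from \cite{DN} are $\bar D_n=\max|A_n|$ and $\omega^1_n=A_n(1)=n^{-1/2}\sum_i(\frac12-U_i)$. We define the left and right {\it integrated Smirnov statistics}
$$
L_n=\max_uA_n(u),\qquad
R_n=L_n-\omega_n^1=\max_u\, n^{-1/2}\sum_{i=1}^n\big[(U_i-u)_+-(1-u)^2/2\big].
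$$
The reflection $U_i\mapsto1-U_i$ interchanges them. The statistic $R_n$ is suited to $\theta>0$, $L_n$ to skewness of the opposite sign, and $\max(L_n,R_n)$ to both. Since $\sum_i(u-U_i)_+=\max_k\sum_{i\le k}(u-U_{(i)})$, maximizing first over $u$ gives
\begin{equation}\label{order}
n^{3/2}L_n=\max_{0\le k\le n}\ \sum_{i=1}^k\Big(i-\frac12-nU_{(i)}\Big).
\end{equation}

Let $Q_n$ be any of $\bar D_n$, $R_n$, $\max(L_n,R_n)$. Under $H_0$ we have
\begin{equation}\label{levy}
\P(\omega_n^1>x)\le\P(Q_n>x)\le4\,\P(\omega_n^1>x),\qquad x>0 .
\end{equation}
The lower bound holds because $Q_n\ge-\omega_n^1$. For the upper bound we argue as in L\'evy's inequality. Fix a sign and let $\tau=\inf\{u:\pm A_n(u)>x\}$. On $\{\tau<1\}$ we have $\pm A_n(\tau)=x$, $\pm A_n'(\tau+)\ge0$ and
$$
A_n(1)=A_n(\tau)+\frac{1-\tau}2A_n'(\tau+)+n^{-1/2}\sum_{U_i>\tau}\Big(\frac{1+\tau}2-U_i\Big).
$$
Given the past, the remaining observations are independent and uniform on $(\tau,1)$, so the last sum is symmetric. Hence $\P(\max(\pm A_n)>x)\le2\P(\omega_n^1>x)$, and (\ref{levy}) follows.

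Under (\ref{skew}) the distribution function of $X_i$ lies below $F$. Therefore $Q_n/\sqrt n$ and $-\omega_n^1/\sqrt n$ have the same almost sure limit. By (\ref{levy}), all these tests have the same {\it exact} Bahadur slope, for every $f$, $G$ and $\theta$. To separate them we need more than logarithmic information about the null distribution.

\section{Exact distribution: general expressions}

We use the generating functions of rooted and unrooted labelled trees,
$$
T=T(z)=\sum_{n\ge1}\frac{n^{n-1}z^n}{n!},\qquad V=V(z)=\sum_{n\ge1}\frac{n^{n-2}z^n}{n!}=T-\frac{T^2}2 .
$$
Series in $z$ are formal, $[z^n]$ extracts a coefficient, and $0^0=1$. Since $T=ze^T$, Lagrange's formula gives, for any power series $\psi$,
\begin{equation}\label{lagr}
[z^m]\,\psi(T)=[t^m]\,\psi(t)(1-t)e^{mt}.
\end{equation}
In particular $\sum_{n\ge0}n^nz^n/n!=(1-T)^{-1}$. For $x\ge0$ put
$$
\Lambda(z,x)=\sum_{0\le k\le\sqrt{2x}}\ \sum_{j\ge0}\frac{(-z)^k\,V^j}{k!\,j!\,(j+k)!}\Big(x-\frac{k^2}2\Big)^{j+k}.
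$$

\begin{theorem}\label{exact}
Under $H_0$, for all $n\ge1$ and $x,y\ge0$,
\begin{equation}\label{joint}
\P\big(n^{3/2}L_n\le x,\ n^{3/2}R_n\le y\big)=\frac{n!}{n^n}\,[z^n]\,\Lambda(z,x)\Lambda(z,y).
\end{equation}
In particular, with the rational numbers $c_{m,j}=[t^m]\,(t-t^2/2)^j\sqrt{1-t}\;e^{mt}$,
\begin{equation}\label{marg}
\P\big(n^{3/2}L_n\le x\big)=\frac{n!}{n^n}\sum_{0\le k\le\min(n,\sqrt{2x})}\ \sum_{j=0}^{n-k}
\frac{(-1)^k\,c_{n-k,j}}{k!\,j!\,(j+k)!}\Big(x-\frac{k^2}2\Big)^{j+k}.
\end{equation}
\end{theorem}

As $\omega_n^1=L_n-R_n$, formula (\ref{joint}) gives the joint law of $L_n$ and $\omega^1_n$. With $x=y$ it gives the law of $\max(L_n,R_n)$.

\begin{proof}
{\it Step 1: splitting at the maximum.} Equip $\Omega_n=\{0<v_1<\dots<v_n<n\}$ with Lebesgue measure, of total mass $n^n/n!$. The set $\Omega_0$ is one point of mass 1. Put $S_k(v)=\sum_{i\le k}(i-\frac12-v_i)$ and
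$$
\Omega_n^+=\{v\in\Omega_n: S_n>S_k,\ 0\le k<n\},\qquad \Omega_n^-=\{v\in\Omega_n: S_k<0,\ 1\le k\le n\}.
$$
For $v_i=nU_{(i)}$ we have, by (\ref{order}), $n^{3/2}L_n=\max_k S_k$ and $n^{3/2}R_n=\max_k S_k-S_n$.

Outside a null set the maximum is attained at a single index $k$. Then $v_k<k-\frac12$ if $k\ge1$, and $v_{k+1}>k+\frac12$ if $k<n$. Hence
$$
v'=(v_1,\dots,v_k)\in\Omega_k,\qquad v''=(v_{k+1}-k,\dots,v_n-k)\in\Omega_{n-k},
$$
and $S_{k+i}(v)=S_k(v')+S_i(v'')$. Thus $v\mapsto(v',v'')$ is a measure-preserving bijection from the set where $k$ is the unique maximizer onto $\Omega_k^+\times\Omega_{n-k}^-$. Under it, $n^{3/2}L_n=S_k(v')$ and $n^{3/2}R_n=-S_{n-k}(v'')$.

The reflection $v_i\mapsto m-v_{m+1-i}$ of $\Omega_m$ changes $S_i$ into $S_{m-i}-S_m$. It therefore maps $\Omega_m^-$ onto $\Omega_m^+$ and changes the sign of $S_m$. Let $\nu_m$ be the image under $S_m$ of Lebesgue measure on $\Omega_m^+$; it is a finite measure on $[0,m^2/2]$. We have proved that
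\begin{equation}\label{split}
\frac{n^n}{n!}\,\mathrm{Law}\big(n^{3/2}L_n,\,n^{3/2}R_n\big)=\sum_{k=0}^n\nu_k\otimes\nu_{n-k}.
\end{equation}
Put $P(z,s)=\sum_mz^m\int e^{-sx}\nu_m(dx)$.

{\it Step 2: a second factorization.} By (\ref{split}) and the identity $n^{3/2}(L_n-R_n)=\sum_in(\frac12-U_i)$,
$$
P(z,s)P(z,-s)=\sum_{n\ge0}\frac{z^n}{n!}\Big(\frac{e^{sn/2}-e^{-sn/2}}s\Big)^n
=\sum_{j,k\ge0}\frac{(z/s)^j(-z/s)^k}{j!\,k!}\,e^{s(j+k)(j-k)/2}.
$$
Since $(j+k)(j-k)=j^2-k^2$, the double sum is a product:
\begin{equation}\label{two}
P(z,s)P(z,-s)=\Theta(z,s)\Theta(z,-s),\qquad \Theta(z,s)=\sum_{k\ge0}\frac{(-z/s)^k}{k!}e^{-sk^2/2}.
\end{equation}
The factors cannot yet be identified, because the coefficients of $\Theta$ have poles at $s=0$.

{\it Step 3: removing the poles.} Let $C_n(y)$ be the sum of $y^{\#\mathrm{edges}}$ over the connected simple graphs on $n$ labelled vertices. The exponential formula and Cayley's formula give
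$$
\ln\sum_{k\ge0}(1+y)^{k(k-1)/2}\frac{x^k}{k!}=\sum_{n\ge1}C_n(y)\frac{x^n}{n!},\qquad C_n(y)=n^{n-2}y^{n-1}+O(y^n).
$$
Taking $y=e^{-s}-1$ and $x=-ze^{-s/2}/s$, we get
$$
[z^n]\ln\Theta(z,s)=-\frac{n^{n-2}}{n!\,s}+O(1),\qquad s\to0.
$$
So for $\Psi(z,s)=e^{V(z)/s}\,\Theta(z,s)$ all coefficients of $\ln\Psi$ are entire functions of $s$. Also $\Psi(z,s)\Psi(z,-s)=\Theta(z,s)\Theta(z,-s)$.

{\it Step 4: identification.} The function $d_n(s)=[z^n](\ln P-\ln\Psi)$ is entire, and it is odd by (\ref{two}). It is bounded for $\mathrm{Re}\,s\ge0$, $|s|\ge1$. Indeed, $[z^n]\ln P$ is a polynomial in Laplace transforms of finite measures on $[0,\infty)$, and $[z^n]\ln\Psi$ is a polynomial in $1/s$ and $e^{-s/2}$. By oddness and continuity $d_n$ is bounded in the whole plane. By Liouville's theorem it is constant, and hence zero. Thus
\begin{equation}\label{factor}
\sum_{m\ge0}z^m\int e^{-sx}\nu_m(dx)=\Psi(z,s)=e^{V(z)/s}\sum_{k\ge0}\frac{(-z/s)^k}{k!}\,e^{-sk^2/2}.
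\end{equation}

{\it Step 5: inversion.} The function $s^{-m-1}e^{-sa}$ is the Laplace transform of $(x-a)^m\mathbf 1\{x\ge a\}/m!$. Divide (\ref{factor}) by $s$ and invert each coefficient, which is a finite sum of such terms. By right continuity, $\sum_mz^m\nu_m[0,x]=\Lambda(z,x)$ for all $x\ge0$. Together with (\ref{split}) this proves (\ref{joint}).

Comparing total masses in (\ref{split}) gives $P(z,0)=(1-T)^{-1/2}$. Hence the left side of (\ref{marg}) equals $n!\,n^{-n}[z^n]\Lambda(z,x)(1-T)^{-1/2}$. Finally, $[z^m]V^j(1-T)^{-1/2}=c_{m,j}$ by (\ref{lagr}).
\end{proof}

\section{Exact distribution: examples and limit law}

For $n=2$ formula (\ref{marg}) gives $\frac7{16}+\frac x2+\frac{x^2}8$ on $[0,\frac12]$ and $1-\frac18(2-x)^2$ on $[\frac12,2]$, as one can confirm by computing areas in the square. For $n=3$ and $0\le x\le\frac92$, writing $x_k=(x-k^2/2)_+$, it gives
$$
\frac29\Big(\frac{29}{16}+\frac{13x}8+\frac{3x^2}8+\frac{x^3}{36}-\frac{7x_1}8-\frac{x_1^2}2-\frac{x_1^3}{12}+\frac{x_2^2}8+\frac{x_2^3}{12}\Big).
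$$

Next let $v_1<v_2<\cdots$ be the points of a Poisson process of rate $\rho<1$, so that $S_k\to-\infty$. The splitting of Step 1 applies again. A configuration of exactly $k$ points in $[0,k]$ has density $(\rho e^{-\rho})^k$, and the process after time $k$ is an independent copy of the whole process. Since $T(\rho e^{-\rho})=\rho$, normalization yields
$$
\P\Big(\sup_{k\ge0}S_k\le x\Big)=\sqrt{1-\rho}\;\Lambda(\rho e^{-\rho},x),\qquad x\ge0.
$$
At $x=0$ this equals $\sqrt{1-\rho}$. Shifting the points by $\frac12$ and using the lack of memory, we recover the formula of \cite{Vys}: $\P(\sum_{i\le k}(v_i-i)\ge0\mbox{ for all }k)=e^{-\rho/2}\sqrt{1-\rho}$.

To compute moments we quote three facts from Janson, Knuth, \L uczak and Pittel \cite{JKLP}. There, labelled multigraphs are weighted so that those with $k$ vertices and $m$ edges have total weight $k^{2m}/(2^mm!)$. The number $m-k$ is called the excess. Thus $\Theta(z,-s)$ is the exponential generating function of all multigraphs, with $s$ marking the excess.

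First, separating the tree components and the unicyclic components gives
\begin{equation}\label{graphs}
\Theta(z,-s)=e^{V/s}(1-T)^{-1/2}\sum_{r\ge0}M_r(z)s^r.
\end{equation}
Here $M_r$ counts the multigraphs of excess $r$ in which every component has positive excess. Second, there are constants $e_{rd}$ such that
\begin{equation}\label{wright}
M_r=\sum_{d=0}^{2r}e_{rd}\frac{T^{2r-d}}{(1-T)^{3r-d}},\qquad
e_{r0}=\frac{(6r)!}{2^{5r}3^{2r}(3r)!\,(2r)!}=\Big(\frac32\Big)^r\frac{(\frac16)_r(\frac56)_r}{r!},
\end{equation}
where $(a)_r=\Gamma(a+r)/\Gamma(a)$. Third, for fixed $y>0$,
\begin{equation}\label{tree}
\frac{n!}{n^n}[z^n](1-T)^{-y}\sim\frac{\sqrt{2\pi}\;n^{(y-1)/2}}{2^{y/2}\,\Gamma(y/2)},\qquad n\to\infty .
\end{equation}

Let $B$ be a Brownian bridge and put
$$
\omega=\int_0^1B,\qquad L=\max_u\int_0^uB,\qquad R=L-\omega,\qquad \bar D=\max_u\Big|\int_0^uB\Big|.
$$
By Donsker's theorem these are the joint limits in law of our statistics under $H_0$. Let $Z$ be standard normal, with distribution function $\Phi=1-\bar\Phi$ and density $\varphi$. We write $\gamma_a$ and $\beta_{a,b}$ for independent gamma and beta variables.

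\begin{theorem}\label{limit}
Under $H_0$, for all integers $i,j\ge0$,
\begin{gather}
n^{3(i+j)/2}\,\E L_n^iR_n^j=i!\,j!\,\frac{n!}{n^n}\,[z^n]\frac{M_iM_j}{1-T},\label{mom}\\
\E L^iR^j=\Big(\frac32\Big)^{i+j}\frac{(\frac16)_i(\frac56)_i(\frac16)_j(\frac56)_j}{\E|Z|^{3(i+j)}}.\label{limmom}
\end{gather}
Moreover,
\begin{equation}\label{bg}
6L^2\stackrel d=\gamma_{11/12}\;\beta_{1/12,\,1/12}\;\beta_{5/12,\,1/12}\;\beta_{7/12,\,1/4},
\end{equation}
and, as $x\to\infty$,
\begin{equation}\label{tail}
\P(\sqrt{12}\,L>x)=\bar\Phi(x)\Big(1+\frac5{36x^2}+O(x^{-4})\Big).
\end{equation}
With $p=\P(L>x)$ we have $2p-p^2\le\P(\bar D>x)\le2p$ for every $x>0$. In particular, (\ref{tail}) holds for $\bar D$ with $2\bar\Phi$ in place of $\bar\Phi$.
\end{theorem}

\begin{proof}
By (\ref{factor}) and (\ref{graphs}), $P(z,-s)=(1-T)^{-1/2}\sum_rM_rs^r$. With (\ref{split}) this gives (\ref{mom}).

Put $m=i+j$. By (\ref{wright}), $M_iM_j/(1-T)$ is a polynomial in $(1-T)^{-1}$ with leading term $e_{i0}e_{j0}(1-T)^{-3m-1}$. Also $\E|Z|^{3m}=2^{3m/2}\Gamma(\frac{3m+1}2)/\sqrt\pi$. So (\ref{tree}) shows that $\E L_n^iR_n^j$ tends to the right side of (\ref{limmom}). All moments stay bounded, so uniform integrability proves (\ref{limmom}).

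The duplication and triplication formulas for the gamma function turn (\ref{limmom}) into
$$
\E(6L^2)^m=\frac{(\frac1{12})_m(\frac5{12})_m(\frac7{12})_m(\frac{11}{12})_m}{(\frac16)_m(\frac12)_m(\frac56)_m}.
$$
These are the moments of the right side of (\ref{bg}). That variable has an exponential moment, so (\ref{bg}) follows.

Suppose that $\P(X>y)=Cy^re^{-y}(1+d/y+O(y^{-2}))$ and that $X$ is independent of $\beta_{a,b}$. Then
$$
\P(X\beta_{a,b}>y)=\frac{\Gamma(a+b)}{\Gamma(a)\Gamma(b)}\int_0^\infty\P\big(X>y(1+t)\big)\,t^{b-1}(1+t)^{-a-b}\,dt .
$$
By Watson's lemma this has an expansion of the same form, with $(C,r,d)$ replaced by
$$
\big(C\,\Gamma(a+b)/\Gamma(a),\ \ r-b,\ \ d+b(r-a-b)\big).
$$
For $\gamma_{11/12}$ the triple is $(1/\Gamma(\frac{11}{12}),-\frac1{12},-\frac1{12})$. After the three beta factors we have $r=-\frac12$,
$$
d=-\frac{12+3+8+39}{144}=-\frac12+\frac5{72},\qquad
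C=\frac{\Gamma(\frac16)\Gamma(\frac12)\Gamma(\frac56)}{\Gamma(\frac1{12})\Gamma(\frac5{12})\Gamma(\frac7{12})\Gamma(\frac{11}{12})}=\frac1{2\sqrt\pi}.
$$
The triple of $\bar\Phi(\sqrt{2y})$ is $(1/(2\sqrt\pi),-\frac12,-\frac12)$. Putting $y=x^2/2$ gives (\ref{tail}).

Finally, $A_n(u)$ is nonincreasing in every $U_i$. By Harris's inequality for independent variables, the events $\{\max A_n>x\}$ and $\{\min A_n<-x\}$ are nonpositively correlated. The probability of each tends to $p$, since $L$ has a continuous law. Their intersection is an open condition on the path, so its probability for the limit process is at most $p^2$. Inclusion--exclusion completes the proof.
\end{proof}

\section{Pitman efficiency: second-order expansion}

From now on $f$ has finite variance, as in \cite{DN}, and $G$ has a derivative $g(0)>0$ at zero. Let $b\in(0,\infty]$ be the right endpoint of the support of $f$. Let $\Delta=\E|X_1-X_2|=4\int_0^1uF^{-1}(u)\,du$ be the Gini mean difference of $f$. Put
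$$
\lambda(f)=\frac{3\Delta}{2b},\qquad w(u)=-\frac4\Delta\int_0^uF^{-1}(s)\,ds,\qquad q(u)=\int_0^uw(s)\,ds,
$$
with $\lambda(f)=0$ if $b=\infty$. The function $w$ is concave, is symmetric about $\frac12$, vanishes at $0$ and $1$, and has integral 1. Concavity gives $w(ts)\ge t\,w(s)$ for $s,t\in[0,1]$. Therefore
\begin{equation}\label{q}
q(1-t)=1-q(t),\qquad q(t)\ge t^2,\qquad \lim_{t\to0}\frac{2q(t)}{t^2}=\kappa:=\frac{4b}\Delta=\frac6{\lambda(f)}\in(0,\infty].
\end{equation}

Let $\theta=\theta_n$ satisfy $\sqrt n\,\theta_n\,g(0)\Delta/2\to\mu\ge0$. The $U_i$ have the distribution function $K_n(u)=\int_0^u2G(\theta_nF^{-1}(s))\,ds$. Since $|2G(y)-1|\le C|y|$, dominated convergence gives $\sqrt n(K_n(u)-u)\to-\mu w(u)$ uniformly. Hence $-A_n$ converges in law in $C[0,1]$ to
$$
Y(u)=\int_0^uB+\mu\,q(u).
$$
The limit laws of $-\omega_n^1$ and $\bar D_n$ are those of $Y(1)$ and $\max|Y|$. By time reversal, the limit law of $R_n$ is that of $\max Y$.

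Fix a level $\alpha$ and a power $\beta\in(\alpha,1)$. For each of our tests the limiting power is nondecreasing in $\mu\ge0$; in the two-sided case this is Anderson's inequality. It is analytic in $\mu$ by the Cameron--Martin formula, and it tends to 1. So it equals $\beta$ at a unique point $\mu(Q)$. The corresponding sample size is proportional to $\mu^2(Q)/\theta^2$, and the Pitman relative efficiency is
$$
e_{\alpha,\beta}(Q,Q')=\mu^2(Q')/\mu^2(Q).
$$

\begin{theorem}\label{eff}
For fixed $\beta\in(0,1)$, as $\alpha\to0$,
$$
e_{\alpha,\beta}(\bar D,|\omega^1|)=1+\frac{5\,\big(\lambda^3(f)-1\big)+o(1)}{72\,\ln^2\alpha}.
$$
The same expansion holds for $e_{\alpha,\beta}(R,-\omega^1)$.
\end{theorem}

The critical values come from (\ref{tail}), and the power from the following lemma.

\begin{lemma}\label{power}
Let $c,\mu\to\infty$ with $\sqrt{12}(\mu-c)\to y\in\mathbb R$. Then both $\P(\max Y>c)$ and $\P(\max|Y|>c)$ are equal to
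$$
\Phi\big(\sqrt{12}(\mu-c)\big)+\sqrt{12}\,\varphi(y)\,\frac5{24(\kappa c)^3}+o(c^{-3}),
$$
where the middle term is zero if $\kappa=\infty$.
\end{lemma}

\begin{proof}
Since $\P(\min Y<-c)\le\P(L>c)=o(c^{-3})$, it suffices to treat $\max Y$.

Put $q_0(t)=3t^2-2t^3$. The variable $\omega$ has variance $1/12$, and its covariance with $\int_0^uB$ is $q_0(u)/12$. Hence the process $J(t)=\int_0^{1-t}B-\omega(1-q_0(t))$ is independent of $\omega$. By (\ref{q}),
$$
Y(1-t)=J(t)+\omega(1-q_0(t))+\mu(1-q(t)).
$$
Solving for $\omega$, we see that $\max Y>c$ if and only if $\omega>c-\mu-\eta$, where
$$
\eta=\sup_{0\le t<1}\frac{J(t)-d(t)}{1-q_0(t)}\ge0,\qquad d(t)=\mu q(t)+(c-\mu)q_0(t).
$$
Consequently
\begin{equation}\label{cond}
\P(\max Y>c)=\E\,\Phi\big(\sqrt{12}(\mu-c+\eta)\big).
\end{equation}

Write $-B(1-t)=W(t)-tW(1)$ with a Wiener process $W$, and let $I(t)=\int_0^tW$. Then $|J(t)-I(t)|\le Nt^2$ with $N=|W(1)|/2+3|\omega|$. Put $\xi_a=\sup_{t\ge0}(I(t)-at^2/2)$ and $\xi_\infty=0$. Brownian scaling gives $\xi_a\stackrel d=a^{-3}\xi_1$.

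We need the mean of $\xi_1$. By time inversion, the last zero $\zeta$ of $W(t)-t$ is the reciprocal of the first passage time of a Wiener process to the level 1, so $\zeta\stackrel d=Z^2$. The strong Markov property at that passage time gives $W(t)-t=t\,\widetilde W(1/t-1/\zeta)$ for $0<t\le\zeta$, where $\widetilde W$ is a Wiener process independent of $\zeta$. Given $\zeta$, this is a Brownian bridge of length $\zeta$. After $\zeta$ the function $W(t)-t$ is negative. Therefore, using (\ref{limmom}),
\begin{equation}\label{xi}
\xi_1\stackrel d=|Z|^3L\quad\mbox{with $Z$ and $L$ independent},\qquad\E\xi_1=\frac5{24}.
\end{equation}

For large $c$, (\ref{q}) gives $d(t)\ge(c/2+3)t^2$ on $[0,1]$. Suppose that $N\le c/4$ and $\eta>x$, where $0\le x\le1$. As $q_0(t)\le3t^2$, we then have $I(t)-ct^2/4>x$ for some $t$. Thus
$$
\eta':=\min(\eta,1)\,\mathbf 1\{N\le c/4\}\le\xi_{c/2}\stackrel d=8c^{-3}\xi_1 .
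$$
So the variables $c^3\eta'$ are uniformly integrable, and
$$
\P(\eta\ne\eta')\le\P(N>c/4)+\P(8\xi_1\ge c^3)=o(c^{-3}).
$$

Now put $t=s/c^2$ in the definition of $\eta$. The process $I_c(s)=c^3I(s/c^2)$ has the law of $I$. On $\{N\le c/4\}$ we have $c^3(J(t)-d(t))\le I_c(s)-s^2/4$. Hence the probability that this numerator is positive for some $s>K$ is arbitrarily small when $K$ and $c$ are large. For fixed $K$, uniformly in $0<s\le K$,
$$
|c^3J(t)-I_c(s)|\le NK^2/c\to0,\qquad q_0(t)\to0,\qquad c^3d(t)/s^2\to\kappa/2 .
$$
It follows that $c^3\eta\to\xi_\kappa$ in law. If $\kappa=\infty$, one compares with $\xi_a$ and lets $a\to\infty$. Uniform integrability and (\ref{xi}) give $c^3\,\E\eta'\to5/(24\kappa^3)$. It remains to replace $\eta$ by $\eta'$ in (\ref{cond}) and apply the mean value theorem, using that $\varphi$ is bounded and continuous and that $\eta'\to0$ in probability.
\end{proof}

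\begin{proof}[Proof of Theorem \ref{eff}]
Let $x=\bar\Phi^{-1}(\alpha/2)$ in the two-sided case and $x=\bar\Phi^{-1}(\alpha)$ in the one-sided case. In both cases $x^2\sim2\ln(1/\alpha)$. Write $\mu_1$ and $\mu_2$ for the values of $\mu(Q)$ for the Chapman--Moses test and the integrated test. Since $Y(1)$ is normal with mean $\mu$ and variance $1/12$,
$$
\sqrt{12}\,\mu_1=x+\Phi^{-1}(\beta)+o(x^{-3}).
$$
By Theorem \ref{limit} and the relation $(\ln\bar\Phi)'(x)\sim-x$, the critical value $c$ of the integrated test satisfies
$$
\sqrt{12}\,c=x+\tfrac5{36}\,x^{-3}+o(x^{-3}).
$$
Lemma \ref{power} and the monotonicity of the power show first that $\sqrt{12}(\mu_2-c)\to\Phi^{-1}(\beta)$. A second application of the lemma, with $\sqrt{12}\,c^{-3}\sim144x^{-3}$, gives
$$
\sqrt{12}(\mu_2-c)=\Phi^{-1}(\beta)-30\kappa^{-3}x^{-3}+o(x^{-3}).
$$
As $30\kappa^{-3}=\frac5{36}\lambda^3(f)$, we obtain $\sqrt{12}(\mu_1-\mu_2)=\frac5{36}(\lambda^3(f)-1)x^{-3}+o(x^{-3})$. Hence
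$$
\mu_1^2/\mu_2^2=1+\tfrac5{18}\big(\lambda^3(f)-1\big)x^{-4}+o(x^{-4}),
$$
and $x^4\sim4\ln^2\alpha$ finishes the proof.
\end{proof}

\section{Conditions of superiority}

By Theorem \ref{eff}, the integrated test is the better one at all sufficiently small levels if $b<\frac32\Delta$, and the worse one if $b>\frac32\Delta$. Neither $G$ nor $\beta$ enters this criterion. Every density with unbounded support favors the Chapman--Moses test, and always with the same constant $-5/72$.

For bounded support we use the formula $\Delta=4\int_{1/2}^1(2u-1)F^{-1}(u)\,du$. If $f$ is nonincreasing on $(0,b)$, then $F^{-1}$ is convex on $[\frac12,1]$. So $F^{-1}(u)\le b(2u-1)$ there, and $\lambda(f)\le1$. If $f$ is nondecreasing on $(0,b)$, both inequalities are reversed. In each class equality holds only for the uniform density. Thus the integrated test wins for every non-uniform U-shaped density and loses for every non-uniform unimodal one.

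The boundary case is the uniform density, for which $\bar D_n$ was shown in \cite{DN} to be locally Bahadur optimal. Here $q=q_0$, and the likelihood ratio of $Y$ with respect to its null law is $\exp\{12\mu Y(1)-6\mu^2\}$. By the Neyman--Pearson lemma, the test based on $Y(1)$ is the essentially unique most powerful test against $\mu$. The same is true of $|Y(1)|$ against the equal mixture of $\mu$ and $-\mu$, and both two-sided tests have even power functions. The integrated tests differ from these tests with positive probability, because $\max Y$ can be large while $|Y(1)|$ is small. Hence $e_{\alpha,\beta}<1$ for all $0<\alpha<\beta<1$ in this case.

Table 1 collects the conclusions for the five densities of \cite{DN}. Its first row is taken from that paper. For the arcsine density on $[-1,1]$ we used $\Delta=8/\pi^2$.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
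\caption{The test $\bar D_n$ against the test $|\omega_n^1|$ under skew alternatives.}
\vspace{6pt}
\begin{tabular}{|l|c|c|c|c|c|}\hline
 & Gauss & Logistic & Arcsine & Uniform & Student-5\\ \hline
Common local efficiency & 0.955 & 0.912 & 0.985 & 1 & 0.862\\ \hline
$\lambda(f)$ & 0 & 0 & $12/\pi^2$ & 1 & 0\\ \hline
$\lim\,(e_{\alpha,\beta}-1)\ln^2\alpha$ & $-0.069$ & $-0.069$ & $0.055$ & 0 & $-0.069$\\ \hline
Better test for small $\alpha$ & $\omega_n^1$ & $\omega_n^1$ & $\bar D_n$ & $\omega_n^1$ & $\omega_n^1$\\ \hline
\end{tabular}
\end{table}

The test $\bar D_n$ is consistent against all alternatives, while $\omega_n^1$ is not. Under skew alternatives this protection costs at most a fraction $(5/72+o(1))/\ln^2\alpha$ of the sample, and for U-shaped densities it comes with a gain.

\end{document}
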